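\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Raff}{R^{\mathrm{aff}}}

\begin{document}

\begin{frontmatter}

\title{Sharp residual rates and nonlinear resonance for modified Mann algorithms with harmonic anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The modified inertial Mann Halpern algorithm of Tan, Zhou and Li places no condition on its Mann weights $\psi_n\in(0,1)$. We study the cost of this freedom in Hilbert spaces when the anchoring weights are $1/(n+1)$, first without inertia. If $\sup_n\psi_n<1$ and $(\psi_n-\bar\psi)^2/\psi_n=O(n^{-\gamma})$ with $\bar\psi,\gamma\in[0,1)$, the fixed point residual is $O(n^{-(1+\gamma)/2})$. The exponent is best possible for every $\bar\psi$ and $\gamma$. Affine mappings need not reveal the worst case. For suitable weights the affine worst case is $O(1/n)$, while the worst case over nonexpansive mappings of $\mathbb R^3$ has order $n^{-3/4}$ for infinitely many $n$. For independent, identically distributed, nonconstant weights, almost surely the former is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$ and the latter exceeds $cn^{-9/10}$ infinitely often. Inertial steps of length $O(n^{-2})$ change the residual by only $O(n^{-1}\log n)$.
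\end{abstract}

\begin{keyword}
Halpern algorithm \sep Mann algorithm \sep Inertial algorithm \sep Nonexpansive mapping \sep Lower bound
\MSC[2020] 47H09 \sep 47J26 \sep 65J15
\end{keyword}

\end{frontmatter}

\section{Introduction-Preliminaries}

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, that is, Lipschitz with constant one. We assume that its fixed point set $\Fix(T)$ is nonempty, and we call $\|x-Tx\|$ the residual of $x$. The metric projection onto a nonempty closed convex set $C$ is written $P_C$. A nonexpansive self-mapping $T$ of $C$ fits this setting after it is replaced by $TP_C$, which has the same fixed points.

We ask how quickly anchored iterations reduce the residual. The basic one is due to Halpern \cite{halpern}:
\[
x_{n+1}=\nu_nu+(1-\nu_n)Tx_n .
\]
For $\nu_n=1/(n+1)$ it converges strongly to $P_{\Fix(T)}u$ \cite{wittmann}. Sabach and Shtern \cite{sabach} obtained residuals of order $1/n$ for a similar choice of $\nu_n$. For $\nu_n=1/(n+1)$ and $x_1=u$, Lieder \cite{lieder} proved the tight bound $2\operatorname{dist}(u,\Fix(T))/n$. Park and Ryu \cite{park} showed, by means of affine mappings, that no deterministic method does better. In general normed spaces the optimal affine and nonlinear bounds also have the same order \cite{contreras}; see \cite{bravo} for extensions to Lipschitz mappings.

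Kim and Xu \cite{kim} inserted a Mann step with weight $\psi_n$ before each anchoring step. Their convergence theorem assumes, among other things, that $\sum_n|\psi_{n+1}-\psi_n|<\infty$. Suzuki \cite{suzuki} treated constant weights. Cheval, Kohlenbach and Leu\c stean \cite{cheval} gave rates under the same bounded variation condition, and the rate $O(1/n)$ for constant $\psi_n$ and $\nu_n=2/(n+1)$. In 2020, Tan, Zhou and Li \cite{tan} proposed the inertial algorithm
\begin{equation}\label{inertial}
\left\{\begin{array}{l}
w_n=\hat x_n+\delta_n(\hat x_n-\hat x_{n-1}),\\
\hat x_{n+1}=\nu_nu+(1-\nu_n)\bigl(\psi_nw_n+(1-\psi_n)Tw_n\bigr).
\end{array}\right.
\end{equation}
They state strong convergence for an arbitrary sequence $\{\psi_n\}\subset(0,1)$, provided that $\nu_n\to0$, $\sum_n\nu_n=\infty$ and $\delta_n\|\hat x_n-\hat x_{n-1}\|=o(\nu_n)$. (Some restriction on $\psi_n$ is needed; see Remark \ref{rem:source}.) Their experiments use $\nu_n=1/(n+1)$ and inertial steps of length at most $10/(n+1)^2$.

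This raises two questions. What rate survives when the Mann weights are irregular? Can that rate be found by testing affine mappings, as it can for Halpern's iteration? We fix $\nu_n=1/(n+1)$ throughout. The inertial term is handled by comparison in Theorem \ref{thm:inertia}, so the main object is
\begin{equation}\label{alg}
x_1=u,\qquad y_n=\psi_nx_n+(1-\psi_n)Tx_n,\qquad x_{n+1}=\frac{u+ny_n}{n+1},\quad n\ge1 .
\end{equation}
For given weights, let $R_n$ be the supremum of $\|x_n-Tx_n\|$ over all $H$, $T$ and $u$ with $\operatorname{dist}(u,\Fix(T))\le1$. Let $\Raff_n$ be the same supremum restricted to affine $T$, and let $R_n^{(3)}$ be the supremum restricted to $H=\mathbb R^3$.

Theorem \ref{thm:upper} bounds $R_n$ whenever $\sup_n\psi_n<1$, with no condition on the variation of the weights. Theorem \ref{thm:chirp} shows that the resulting exponents are sharp. It also answers the second question in the negative: one can have $\Raff_n=O(1/n)$ and $\limsup_n n^{3/4}R_n^{(3)}>0$. By Theorem \ref{thm:random}, a polynomial gap occurs for almost every sequence in $(0,1)^{\mathbb N}$. To our knowledge, no such gap was known for Halpern or Mann iterations in Hilbert spaces. Linear tests are known to be misleading for the heavy ball method \cite{lessard}, but \eqref{alg} uses only convex combinations.

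Our examples rotate a plane through an angle that depends on a third coordinate. That coordinate acts as a clock and keeps the rotation in resonance with the oscillations of $\psi_n$. The idea is related to autoresonance in mechanics \cite{fajans}.

We write $\lambda_n=1-\psi_n$. Intervals of indices consist of integers, and $c,C$ denote positive constants that may change from line to line. The following facts are used repeatedly.
\begin{enumerate}[(1)]
\item $\langle (x-Tx)-(y-Ty),x-y\rangle\ge\frac12\|(x-Tx)-(y-Ty)\|^2$.
\item $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$ for $t\in\mathbb R$.
\item (Summation by parts.) On a finite interval $I$,
\[
\Bigl|\sum_{k\in I}c_kd_k\Bigr|\le\Bigl(\max|c_k|+\sum|c_{k+1}-c_k|\Bigr)\max_{I'}\Bigl|\sum_{k\in I'}d_k\Bigr|,
\]
where $I'$ runs over the subintervals of $I$. If $c_k$ is nonnegative and monotone, the first factor may be replaced by $\max c_k$.
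\item Given $\{m_k\}$, put $\Pi_{k,n}=m_k\cdots m_{n-1}$ and $\Pi_{n,n}=1$. If $Z_{k+1}=m_kZ_k+f_k$, then $Z_n=\Pi_{l,n}Z_l+\sum_{k=l}^{n-1}\Pi_{k+1,n}f_k$.
\end{enumerate}

\begin{lemma}\cite{neumann}\label{lem:vn}
If $B$ is a linear operator on $H$ with $\|B\|\le1$ and $W$ is a real polynomial, then $\|W(B)\|\le\max_{|\zeta|=1}|W(\zeta)|$.
\end{lemma}

\begin{lemma}\cite[Theorems 2.1 and 2.2]{graham}\label{lem:exp}
Let $\phi_k$ be a real quadratic polynomial in $k$ with second difference $L>0$, and let $I$ be an interval with $L|I|\le1$. Then $|\sum_{k\in I}e^{i\phi_k}|\le C/\sqrt L$. If $0<\omega\le\phi_{k+1}-\phi_k\le\pi$ on $I$, then also $|\sum_{k\in I}e^{i\phi_k}|\le C/\omega$. The constant $C$ is absolute.
\end{lemma}

\begin{lemma}\cite{burkholder}\label{lem:mart}
For $p\ge2$ and complex martingale differences $d_k$, one has $\|\sum_kd_k\|_{L^p}\le C_p(\sum_k\|d_k\|_{L^p}^2)^{1/2}$.
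\end{lemma}

\section{Residual bounds for the modified inertial Mann Halpern algorithm}

In this section we bound the residual of \eqref{alg} and then pass to \eqref{inertial}. The potential below is modeled on the one used by Diakonikolas \cite{diakonikolas} for Halpern's iteration. With variable weights it may increase, and the proof estimates by how much.

\begin{theorem}\label{thm:upper}
Let $0<\psi_n\le b<1$ for all $n$, and let $\bar\psi\in[0,b]$. Then
\begin{equation}\label{upper}
R_n\le\frac1n\left[\frac{2}{1-\bar\psi}+\frac{14}{(1-b)^{3/2}}\Bigl(\sum_{k=1}^{n-1}\frac{(\psi_k-\bar\psi)^2}{\psi_k}\Bigr)^{1/2}\right].
\end{equation}
In particular, $R_n=O(n^{-(1+\gamma)/2})$ if $\gamma\in[0,1)$ and
\begin{equation}\label{class}
(\psi_n-\bar\psi)^2/\psi_n=O(n^{-\gamma}).
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $u=0$, and take $x^*\in\Fix(T)$ with $\|x^*\|\le1$. By induction $\|y_n-x^*\|\le\|x_n-x^*\|\le1$, so $\|y_n\|\le2$. Put $g_n=x_n-Tx_n$, $h_n=n\|g_n\|$ and
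\[
A_n=n\langle g_n,x_n\rangle,\qquad B_n=\frac{n(n-1)}2\|g_n\|^2,\qquad K_n=\frac{n(n+1)}2\|g_{n+1}-g_n\|^2 .
\]
Since $(n+1)x_{n+1}=ny_n=n(x_n-\lambda_ng_n)$, we have
\[
n(n+1)(x_{n+1}-x_n)=-(n+1)x_{n+1}-n(n+1)\lambda_ng_n=-nx_n-n^2\lambda_ng_n .
\]
Pair the middle expression with $g_{n+1}$ and the last one with $g_n$. Fact (1) gives
\[
K_n\le A_n-A_{n+1}-n(n+1)\lambda_n\langle g_{n+1},g_n\rangle+n^2\lambda_n\|g_n\|^2 ,
\]
which rearranges to
\begin{equation}\label{step}
A_{n+1}-A_n+\lambda_n(B_{n+1}-B_n)+\psi_nK_n\le0 .
\end{equation}
We also have $A_{n+1}-A_n=n\langle g_{n+1}-g_n,y_n\rangle-n\lambda_n\|g_n\|^2$.

Let $\bar\lambda=1-\bar\psi$, $e_n=\psi_n-\bar\psi$ and $V_n=B_n+A_n/\bar\lambda$, so that $V_1=0$. With $t=n\|g_{n+1}-g_n\|$, inequality \eqref{step} yields
\begin{equation}\label{potential}
\begin{aligned}
V_{n+1}-V_n&\le-\frac{e_n}{\lambda_n\bar\lambda}(A_{n+1}-A_n)-\frac{\psi_n}{\lambda_n}K_n\\
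&\le\frac1{\lambda_n}\Bigl(\frac{2|e_n|}{\bar\lambda}t-\frac{\psi_n}2t^2\Bigr)+\frac{e_nh_n^2}{\bar\lambda n}
\le\frac{2e_n^2}{\lambda_n\bar\lambda^2\psi_n}+\frac{e_nh_n^2}{\bar\lambda n}.
\end{aligned}
\end{equation}
Fact (1), applied to $x_n$ and $x^*$, gives $A_n\ge\frac n2\|g_n\|^2-h_n$. Hence
\begin{equation}\label{coercive}
V_n\ge h_n^2/2-h_n/\bar\lambda .
\end{equation}

We first use \eqref{potential} and \eqref{coercive} with $\bar\psi=0$. By fact (2),
\[
(k+1)\|x_{k+1}-x^*\|^2\le1+k\|x_k-x^*\|^2-k\psi_k\lambda_k\|g_k\|^2 .
\]
Thus $\sum_{k<n}\psi_kh_k^2/k\le n/(1-b)$, and \eqref{potential} gives $V_n\le3n/(1-b)$. By \eqref{coercive}, $h_n\le1+\sqrt{1+6n/(1-b)}$. Therefore $h_n^2\le Mn$ for all $n$, where $M=16/(1-b)$.

Now let $\bar\psi\in[0,b]$ be arbitrary. Fix $n$, and put $h=\max_{k\le n}h_k$ and $\sigma^2=(1-b)^{-3}\sum_{k<n}e_k^2/\psi_k$. Then
\[
\sum_{k<n}\frac{h_k^4}{k^2}\le\int_0^\infty\min\{M,h^2/t\}^2\,dt=2Mh^2 .
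\]
Sum \eqref{potential} up to an index at which $h$ is attained. The Cauchy--Schwarz inequality and \eqref{coercive} give
\[
h^2/2\le h/\bar\lambda+\sqrt{32}\,\sigma h+2\sigma^2 .
\]
Hence $h\le2/\bar\lambda+(2\sqrt{32}+2)\sigma\le2/\bar\lambda+14\sigma$, which proves \eqref{upper}.
\end{proof}

\begin{theorem}\label{thm:inertia}
Let $\{\psi_n\}\subset(0,1)$ and $\nu_n=1/(n+1)$. Let $\{\hat x_n\}$ be generated by \eqref{inertial} for $n\ge1$ from any $\hat x_0,\hat x_1$, and put $\xi_n=\|w_n-\hat x_n\|$.
\begin{enumerate}[(i)]
\item If $\xi_n=O(n^{-2})$, then the residuals of $\hat x_n$ and $x_n$ differ by $O(n^{-1}\log n)$.
\item If $\xi_n=o(1/n)$ and $\sup_n\psi_n<1$, then $\hat x_n\to P_{\Fix(T)}u$ in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Nonexpansiveness gives $(k+1)\|\hat x_{k+1}-x_{k+1}\|\le k\|\hat x_k-x_k\|+k\xi_k$. Hence
\[
\|\hat x_n-x_n\|\le\frac1n\Bigl(\|\hat x_1-u\|+\sum_{k<n}k\xi_k\Bigr).
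\]
Since $I-T$ is $2$-Lipschitz, (i) follows. For (ii) it remains to show that $x_n\to x^*:=P_{\Fix(T)}u$. Theorem \ref{thm:upper} with $\bar\psi=0$ gives $x_n-Tx_n\to0$. By the demiclosedness principle \cite{bauschke}, every weak cluster point of $\{x_n\}$ is a fixed point. So $\limsup_n\langle u-x^*,x_n-x^*\rangle\le0$. Now sum the inequality
\[
(k+1)\|x_{k+1}-x^*\|^2\le k\|x_k-x^*\|^2+2\langle u-x^*,x_{k+1}-x^*\rangle
\]
over $k<n$ and divide by $n$.
\end{proof}

\begin{remark}\label{rem:source}
\begin{enumerate}[(i)]
\item For $\bar\psi=0$ the sum in \eqref{upper} is $\sum_{k<n}\psi_k$. Thus $R_n=O(n^{-1/2})$ whenever $\sup_n\psi_n<1$. Letting all the weights tend to zero recovers Lieder's bound $2/n$.
\item The proof in \cite{tan} divides by $\psi_n(1-\psi_n)$, so it needs this product to stay away from zero. Theorem \ref{thm:inertia} also covers the weights $\psi_n=1/(100(n+1)^2)$ of the experiments there. Arbitrary weights cannot be allowed. Indeed, $n(x_n-u)=-\sum_{k<n}k\lambda_k(x_k-Tx_k)$. So $\sum_n\lambda_n<\infty$ forces $x_n\to u$, whether or not $u$ is a fixed point.
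\end{enumerate}
\end{remark}

\section{Lower bounds and examples}

In this section we construct a family of mappings of $\mathbb R^3$ and apply it to two kinds of weights. We use the products $\Pi_{k,n}$ of fact (4), with factors $m_k=\psi_k+\lambda_kq_k$, where $q_k\in\mathbb C$ and $|q_k|\le1$. Since $1-m_k=\lambda_k(1-q_k)$, for every real $a$ we have
\begin{equation}\label{identity}
(1-a)(1-q_k)\Pi_{k+1,n}=\Pi_{k+1,n}-\Pi_{k,n}+(\psi_k-a)(1-q_k)\Pi_{k+1,n}.
\end{equation}

Affine mappings correspond to constant $q_k$. Indeed, let $Tx=x^*+B(x-x^*)$. Then $X_k=k(x_k-x^*)$ satisfies $X_{k+1}=(\psi_kI+\lambda_kB)X_k+u-x^*$. By fact (4) and Lemma \ref{lem:vn},
\begin{equation}\label{affine}
n\Raff_n\le\max_{|\zeta|=1}|W_n(\zeta)|,\qquad\text{where } W_n(\zeta)=(1-\zeta)\sum_{k=1}^n\Pi_{k,n}\ \text{ with } q_k\equiv\zeta .
\end{equation}
The next lemma shows that a single nonlinear mapping can imitate a slowly varying $q_k$.

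\begin{lemma}\label{lem:twist}
Let $\{\psi_n\}\subset(0,1)$ be arbitrary. Let $0<a\le b<1$, $\bar\psi\in[0,b]$, $0<\eta\le(1-b)^2/64$, $r>0$ and $N\ge2$, and suppose that $\omega:=\eta(aN)^{-1/2}\le1/2$. Let $\omega_N,\dots,\omega_{2N-1}\in[\omega,2\omega]$ satisfy
\begin{equation}\label{slow}
\sum_k|\omega_{k+1}-\omega_k|\le\omega,\qquad |\omega_{k+1}-\omega_k|\le\frac{\eta^2}{N^2r},
\end{equation}
and put
\begin{equation}\label{qk}
q_k=\Bigl(1-\frac{2\eta}N\Bigr)\frac{e^{i\omega_k}-a}{1-a}.
\end{equation}
Let $\Delta$ be the maximum of $|\sum_{k\in I}(\psi_k-\bar\psi)|$ over intervals $I\subset[1,2N)$. If
\begin{equation}\label{resonance}
\Bigl|\sum_{k=N}^{2N-1}(\psi_k-a)\Pi_{k+1,2N}\Bigr|>3Nr+\eta\Delta+\frac{12}{(1-b)\omega},
\end{equation}
then $R_n^{(3)}\ge r\omega/3$ for some $n\in[N,2N]$.
\end{lemma}

\begin{proof}
Let $\bar\lambda=1-\bar\psi$. We have $|e^{i\omega_k}-a|^2=(1-a)^2+a|1-e^{i\omega_k}|^2\le(1-a)^2+4\eta^2/N$. Together with the restrictions on $\eta$ and $\omega$, this gives
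\begin{equation}\label{qfacts}
|q_k|\le1-\frac\eta N,\qquad\operatorname{Im}q_k\ge\frac\omega2,\qquad|q_{k+1}-q_k|\le\frac{|\omega_{k+1}-\omega_k|}{1-b}\le\frac{\bar\lambda\eta}{64N^2r}.
\end{equation}

\emph{The mapping.} Put $\rho=1-\bar\lambda/N$ and $\bar s_k=k^{-1}\sum_{j=0}^{k-1}\rho^j$. For $k\le2N$,
\[
\bar s_k-\bar s_{k+1}=\frac1{k(k+1)}\sum_{j=0}^{k-1}(\rho^j-\rho^k)\ge\frac{(1-\rho)\rho^k}2\ge\frac{\bar\lambda}{32N}.
\]
Define $q:\mathbb R\to\mathbb C$ by $q(\bar s_k)=q_k$ for $N\le k<2N$, interpolating linearly between these points and extending by constants. By \eqref{qfacts}, $|q|\le1-\eta/N$, $\operatorname{Im}q\ge\omega/2$, and $q$ has Lipschitz constant at most $\eta/(2Nr)$. Let $P$ be the projection of $\mathbb C$ onto the disc $|z|\le r$. On $\mathbb R^3=\mathbb C\times\mathbb R$ set
\[
T(z,s)=\bigl(q(s)Pz,\ (1-1/N)s\bigr),\qquad u=(1,1).
\]
Then $T0=0$. By convexity of the square,
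\[
|q(s)Pz-q(s')Pz'|^2\le\Bigl[\Bigl(1-\frac\eta N\Bigr)|z-z'|+\frac\eta N\frac{|s-s'|}2\Bigr]^2\le|z-z'|^2+\frac{\eta}{4N}|s-s'|^2 .
\]
As $(1-1/N)^2+\eta/(4N)\le1$, the mapping $T$ is nonexpansive.

\emph{The third coordinate.} Write $x_k=(z_k,s_k)$ for the iterates \eqref{alg}. Then $(k+1)s_{k+1}=(1-\lambda_k/N)ks_k+1$, and $\bar s_k$ obeys the same recursion with $\bar\lambda$ in place of $\lambda_k$. Since $s_1=\bar s_1=1$,
\[
n(s_n-\bar s_n)=\sum_{k=1}^{n-1}(\psi_k-\bar\psi)\,\frac{k\bar s_k}N\prod_{j=k+1}^{n-1}\Bigl(1-\frac{\lambda_j}N\Bigr).
\]
The coefficient of $\psi_k-\bar\psi$ increases with $k$ and lies in $[0,n/N]$. By fact (3), $|s_n-\bar s_n|\le\Delta/N$ for $n\le2N$.

\emph{The rotating coordinate.} Suppose that $|z_k|\le r$ for all $k\in[N,2N]$. For $N\le k<2N$, the numbers $Z_k=kz_k$ then satisfy
\[
Z_{k+1}=m_kZ_k+1+\lambda_k(q(s_k)-q_k)Z_k .
\]
The last term has modulus at most $\frac{\eta}{2Nr}\cdot\frac\Delta N\cdot2Nr=\eta\Delta/N$. Fact (4) therefore gives
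\[
\Bigl|\sum_{k=N}^{2N-1}\Pi_{k+1,2N}\Bigr|\le|Z_{2N}|+|Z_N|+\eta\Delta\le3Nr+\eta\Delta .
\]
By \eqref{slow} and \eqref{qfacts}, the sequence $1/(1-q_k)$ is bounded by $2/\omega$ and has variation at most $4/((1-b)\omega)$. Hence, by fact (3),
\[
\Bigl|\sum_{k=N}^{2N-1}\frac{\Pi_{k+1,2N}-\Pi_{k,2N}}{1-q_k}\Bigr|\le\frac{12}{(1-b)\omega}.
\]
Dividing \eqref{identity} by $1-q_k$ and summing, we contradict \eqref{resonance}.

So $|z_n|>r$ for some $n\in[N,2N]$. For this $n$,
\[
\|x_n-Tx_n\|\ge\bigl||z_n|-rq(s_n)\bigr|\ge r\omega/2 .
\]
Since $\|u\|=\sqrt2$, rescaling gives $R_n^{(3)}\ge r\omega/(2\sqrt2)\ge r\omega/3$.
\end{proof}

Our first weights oscillate with a slowly increasing frequency. A fixed rotation resonates with them only briefly, while the mapping of Lemma \ref{lem:twist} follows them throughout $[N,2N)$.

\begin{theorem}\label{thm:chirp}
For all $\bar\psi,\gamma\in[0,1)$ there is a sequence $\{\psi_n\}\subset(0,1)$ with $\sup_n\psi_n<1$ that satisfies \eqref{class} and has the following properties.
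\begin{enumerate}[(i)]
\item $\limsup_{n\to\infty}n^{(1+\gamma)/2}R_n^{(3)}>0$.
\item If $\bar\psi=0$ and $\gamma\ge1/2$, or if $\bar\psi>0$ and $\gamma\ge2/3$, then $\Raff_n=O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=(1+\bar\psi)/2$, and let $\eta>0$ be small in terms of $\bar\psi$ and $\gamma$. For $N=1,2,4,\dots$ put
\[
(\alpha,a)=\begin{cases}(\eta N^{-\gamma},\,2\eta N^{-\gamma}),&\bar\psi=0,\\(\eta N^{-\gamma/2},\,\bar\psi),&\bar\psi>0,\end{cases}
\qquad\omega=\frac{\eta}{\sqrt{aN}},\qquad L=\frac{\eta^2}{N^2\alpha}.
\]
On the block $N\le k<2N$ define
\[
\omega_k=\omega+L(k-N),\qquad\phi_N=0,\quad\phi_{k+1}=\phi_k+\omega_k,\qquad\psi_k=a+\alpha\cos\phi_k .
\]
The dependence of $\alpha,a,\omega,L$ and $\phi$ on the block is suppressed. For small $\eta$, every block satisfies $a/2\le\psi_k\le b$ and $NL\le\omega\le1/2$. Moreover $|\psi_k-\bar\psi|\le3\alpha$, and $\alpha^2/a$ is a constant multiple of $N^{-\gamma}$. This proves \eqref{class} and shows that $\alpha\omega$ is a constant multiple of $N^{-(1+\gamma)/2}$. In particular, $N\alpha\omega\to\infty$. By Lemma \ref{lem:exp}, on every subinterval $I$ of a block,
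\begin{equation}\label{expsum}
\Bigl|\sum_{k\in I}e^{i\phi_k}\Bigr|+\Bigl|\sum_{k\in I}e^{2i\phi_k}\Bigr|\le\frac C\omega,\qquad
\sup_{t\in\mathbb R}\Bigl|\sum_{k\in I}e^{i(\phi_k-kt)}\Bigr|\le\frac C{\sqrt L}.
\end{equation}

(i) In this part the constants in $O(\cdot)$ do not depend on $\eta$ or $N$. We apply Lemma \ref{lem:twist} with $r=\alpha/20$, for which \eqref{slow} holds. From \eqref{qk},
\[
m_k=e^{i\omega_k}(1+\epsilon_k),\qquad\epsilon_k=\alpha(1-q_k)e^{-i\omega_k}\cos\phi_k+O(\eta/N).
\]
Since $\eta/N\le\omega$, the sequence $(1-q_k)e^{-i\omega_k}$ has maximum and variation $O(\omega)$. By fact (3) and \eqref{expsum}, the sum of $\epsilon_k$ over any subinterval is $O(\alpha+\eta)=O(\eta)$. Also $\sum_k|\epsilon_k|^2=O(N\alpha^2\omega^2+\eta^2)=O(\eta^2)$. Taking logarithms, we obtain
\[
\Pi_{k+1,2N}=e^{i(\phi_{2N}-\phi_k)}\bigl(1+O(\eta+\omega)\bigr).
\]
Now $e^{-i\phi_k}\cos\phi_k=\frac12+\frac12e^{-2i\phi_k}$. So the left side of \eqref{resonance} equals $N\alpha(\frac12+O(\eta)+o(1))$ as $N\to\infty$.

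The quantity $N\alpha$ grows geometrically from block to block, so $\Delta=O(N\alpha)$. The right side of \eqref{resonance} is therefore $N\alpha(\frac3{20}+O(\eta)+o(1))$. Fix $\eta$ small enough. Then \eqref{resonance} holds on all large blocks, and each of them gives an $n\in[N,2N]$ with $R_n^{(3)}\ge\alpha\omega/60$. This proves (i).

(ii) Constants may now depend on $\eta$. The assumption on $\gamma$ says exactly that
\begin{equation}\label{critical}
N^2\alpha^3\omega^2=\eta^2N\alpha^3/a=O(1).
\end{equation}
Fix $n$ and $\zeta$ with $|\zeta|=1$ and $\tau:=|1-\zeta|>0$, and take $q_k\equiv\zeta$. By \eqref{affine}, it suffices to bound $W_n(\zeta)$ uniformly. Divide \eqref{identity} by $1-a$, using the value of $a$ on the block containing $k$, and sum over $k<n$. Since $1/(1-a)$ is bounded and monotone in $k$, fact (3) gives
\begin{equation}\label{blocks}
|W_n(\zeta)|\le C+C\sum_{N<n}S_N,\qquad S_N=\alpha\tau\Bigl|\sum_{k=N}^{l-1}\Pi_{k+1,l}\cos\phi_k\Bigr|,\quad l=\min\{2N,n\},
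\end{equation}
where $N$ runs over powers of two.

On one block we compare $m_k$ with $m:=a+(1-a)\zeta$. We have $m_k-m=\alpha(1-\zeta)\cos\phi_k$. By fact (2), $|m_k|$ and $|m|$ are at most $\varrho:=e^{-ca\tau^2}$, and $\varrho$ is bounded away from zero. For $N\le k<l$ and $d=l-k$,
\[
\Pi_{k,l}-m^d=\alpha(1-\zeta)\sum_{j=k}^{l-1}m^{j-k}\Pi_{j+1,l}\cos\phi_j .
\]
The coefficients $m^{j-k}\Pi_{j+1,l}$ are bounded by $\varrho^{d-1}$, and consecutive ones differ by at most $\alpha\tau\varrho^{d-2}$. By fact (3) and \eqref{expsum},
\[
|\Pi_{k,l}-m^d|\le C\frac{\alpha\tau}\omega(1+d\alpha\tau)\varrho^d .
\]
Since $1/(a\tau^2)=N\omega^2/(\eta\tau)^2$, we have
\[
\sum_{d<N}\varrho^d\le CN\min\{1,\omega^2/\tau^2\},\qquad\sum_{d<N}d\varrho^d\le CN^2\min\{1,\omega^4/\tau^4\}.
\]
Using \eqref{critical}, we conclude that
\begin{equation}\label{SN}
S_N\le\alpha\tau\max_\pm\Bigl|\sum_{k=N}^{l-1}e^{\pm i\phi_k}m^{l-k-1}\Bigr|+C\sqrt\alpha+C\min\{\tau/\omega,\omega/\tau\}.
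\end{equation}
Both $\alpha$ and $\omega$ decrease geometrically from block to block. So the sum of the last two terms over all blocks is bounded uniformly in $\tau$. For the first term we distinguish two cases.

Suppose that $(1-a)\tau\in[\omega/4,4\omega]$. This happens on a bounded number of blocks. Since $|m|^{l-k-1}$ is monotone in $k$, fact (3) and the second estimate in \eqref{expsum} bound the first term of \eqref{SN} by $C\alpha\omega/\sqrt L$. This is $O(1)$ by \eqref{critical}.

On all other blocks, $|1-m|=(1-a)\tau$ and $\omega/2\le|1-e^{\pm i\omega_k}|\le2\omega$ imply $|e^{\pm i\omega_k}-m|\ge c(\tau+\omega)$. Hence $1/(e^{\pm i\omega_k}-m)$ has maximum and variation $O(1/(\tau+\omega))$. We have
\[
e^{\pm i\phi_k}m^{l-k-1}=\frac{e^{\pm i\phi_{k+1}}m^{l-k-1}-e^{\pm i\phi_k}m^{l-k}}{e^{\pm i\omega_k}-m},
\]
and the numerators telescope. By fact (3), the first term of \eqref{SN} is $O(\alpha)$, which is summable over the blocks. Thus the right side of \eqref{blocks} is bounded independently of $n$ and $\zeta$.
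\end{proof}

The gap does not require specially designed weights. The next theorem includes independent weights that are uniform on $(0,1)$. The suprema defining $\Raff_n$ and $R_n^{(3)}$ are taken after the weights have been drawn.

\begin{theorem}\label{thm:random}
Let $\psi_1,\psi_2,\dots$ be independent and identically distributed in $(0,1)$, with positive variance. Then, almost surely,
\[
\Raff_n=O(n^{-1+\varepsilon})\ \text{ for every }\varepsilon>0,\qquad\text{and}\qquad\limsup_{n\to\infty}n^{9/10}R_n^{(3)}>0 .
\]
\end{theorem}

\begin{proof}
Put $a=\mathbb E\psi_1$, $e_k=\psi_k-a$ and $\kappa=\mathbb E(\psi_1\lambda_1)>0$. If the $q_k$ are deterministic, then $\Pi_{k+1,n}$ depends only on weights with index above $k$. In that case the terms $e_k\Pi_{k+1,n}$, read in decreasing order of $k$, are martingale differences.

\emph{Affine mappings.} Let $q_k\equiv\zeta$, where $|\zeta|=1$ and $\tau=|1-\zeta|>0$, and let $p\ge2$. By fact (2), $\mathbb E|m_k|^p\le\mathbb E|m_k|^2=1-\kappa\tau^2$. So $\|m_k\|_{L^p}^2\le1-2\kappa\tau^2/p$. Identity \eqref{identity}, Lemma \ref{lem:mart} and independence give
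\[
\|W_n(\zeta)\|_{L^p}\le C+C_p\tau\Bigl(\sum_{d\ge0}(1-2\kappa\tau^2/p)^d\Bigr)^{1/2}\le C_p' .
\]
The polynomial $W_n$ has degree $n$. By Bernstein's inequality, $|W_n|$ is at least half of its maximum on an arc of length $1/n$. Integrating over the circle, we get $\mathbb E\max_{|\zeta|=1}|W_n|^p=O(n)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\max|W_n|\le n^{3/p}$ for all large $n$. Since $p$ can be any integer at least two, \eqref{affine} proves the first claim.

\emph{The frequencies.} We use Lemma \ref{lem:twist} with $b=\bar\psi=a$. Let $K$ be a large fixed integer. For an integer $J\to\infty$ put
\[
\ell=2J^4,\qquad N=(K+1)\ell J,\qquad\omega=\eta(aN)^{-1/2}.
\]
Thus $\omega$ is a constant multiple of $J^{-5/2}$. Split $[N,2N)$ into consecutive intervals $I_1,I_1',\dots,I_J,I_J'$ with $|I_j|=K\ell$ and $I_j'=[l_j,l_j+\ell)$. Given $\beta_1,\dots,\beta_J\in[0,2\pi)$, let $\omega_k=\omega+\theta_k$, where
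\[
\theta_k=0\quad(k\in I_j),\qquad\theta_{l_j+t}=\frac{4\beta_j}{\ell^2}\min\{t,\ell-t\}\quad(0\le t<\ell).
\]
Then $\sum_{k\in I_j'}\theta_k=\beta_j$ and $|\theta_{k+1}-\theta_k|\le2\pi J^{-8}$. The maximum and the variation of $\theta_k$ are $O(J^{-3})=o(\omega)$. So, for large $J$, we have $\omega_k\in[\omega,2\omega]$, and \eqref{slow} holds with $r=c_0J^{-2}$ if the constant $c_0>0$ is small enough.

Let $q^0$, $m_k^0$ and $\Pi_{k,n}^0$ correspond to $\theta_k\equiv0$. We have $\operatorname{Re}m_k^0\ge1-C\eta/N$, where $C$ depends only on $a$. Fix $\eta$ so small that $\frac12\le|\Pi^0_{k,n}|\le1$ for $N\le k\le n\le2N$. Put $U_k=\Pi_{k,2N}/\Pi^0_{k,2N}$, so that $|U_k|\le2$. By \eqref{qk},
\begin{equation}\label{ratio}
\frac{U_k}{U_{k+1}}=1+\frac{\lambda_k(q_k-q^0)}{m_k^0}=1+i\theta_k\Bigl(1-\frac{e_k}{1-a}\Bigr)+O(\omega\theta_k).
\end{equation}
Consequently $U_{k+1}=U_{l_j}$ for $k\in I_j$. On $I_j'$, the maximum and the variation of $U_{k+1}$ add up to at most a constant $C_1$ that depends only on $a$.

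By Kolmogorov's maximal inequality, $\Delta\le J^{11/4}$ with probability tending to one. On this event, fact (3) shows that the sum of $\theta_ke_k$ over any interval is $O(J^{-1/4})$. Also $\sum_k(\omega\theta_k+\theta_k^2)=O(J^{-3/2})$. Taking logarithms in \eqref{ratio}, we obtain
\begin{equation}\label{phase}
U_{l_j}=e^{i(\beta_j+\dots+\beta_J)}(1+o(1)),
\end{equation}
uniformly in $j$ and in the choice of $\beta_1,\dots,\beta_J$.

\emph{Choice of the phases.} Define
\[
F_j=\sum_{k\in I_j}e_k\Pi^0_{k+1,l_j},\qquad G_j=\max_{I\subset I_j'}\Bigl|\sum_{k\in I}e_k\Pi^0_{k+1,l_j+\ell}\Bigr|,
\]
where $I$ runs over intervals. These variables do not depend on the $\beta_j$. Choose $\beta_J,\dots,\beta_1$ in turn so that each number $e^{i(\beta_j+\dots+\beta_J)}\Pi^0_{l_j,2N}F_j$ is real and nonnegative.

The contribution of $I_j$ to the sum in \eqref{resonance} is $U_{l_j}\Pi^0_{l_j,2N}F_j$. By \eqref{phase}, its real part is at least $|F_j|/4$ for large $J$. By fact (3), the contribution of $I_j'$ has modulus at most $C_1G_j$. So the left side of \eqref{resonance} is at least $\sum_{j=1}^JY_j$, where $Y_j=|F_j|/4-C_1G_j$.

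The $Y_j$ are independent and identically distributed. Orthogonality of martingale differences gives $\mathbb E|F_j|^2\ge K\ell\operatorname{Var}(\psi_1)/4$, and Lemma \ref{lem:mart} gives $\mathbb E|F_j|^4\le C(K\ell)^2$. By H\"older's inequality, $\mathbb E|F_j|\ge c\sqrt{K\ell}$ with $c$ independent of $K$. Doob's inequality gives $\mathbb EG_j^2\le16\ell$. We can therefore fix $K$ so that $\mathbb EY_j\ge2\sqrt\ell$. Since $\operatorname{Var}(Y_j)=O(\ell)$, Chebyshev's inequality shows that $\sum_jY_j\ge J\sqrt\ell\ge J^3$ with probability tending to one.

When $\Delta\le J^{11/4}$, the right side of \eqref{resonance} is $6(K+1)c_0J^3+O(J^{11/4})$. For small $c_0$, condition \eqref{resonance} thus holds with probability tending to one. Hence, almost surely, it holds for infinitely many $J$. Since $r\omega$ is a constant multiple of $J^{-9/2}$, and so of $N^{-9/10}$, Lemma \ref{lem:twist} proves the second claim.
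\end{proof}

The mappings above depend on $N$. At the cost of a logarithm, one mapping serves for infinitely many $N$, and inertial steps of the size used in \cite{tan} do not remove the loss.

\begin{theorem}\label{thm:single}
Suppose that $\{\psi_n\}\subset(0,1)$ satisfies $\limsup_nn^\mu R_n^{(3)}>0$ for some $\mu<1$. Then there are $u\in\ell^2$ and a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ such that every sequence generated by \eqref{inertial} with $\nu_n=1/(n+1)$ and $\|w_n-\hat x_n\|=O(n^{-2})$ satisfies
\[
\limsup_{n\to\infty}\,n^\mu(\log n)\,\|\hat x_n-T\hat x_n\|=\infty .
\]
\end{theorem}

\begin{proof}
Choose $n_j$ with $\log n_j\ge4^j$, nonexpansive mappings $T_j$ of $\mathbb R^3$ fixing $0$, and anchors with $\|u_j\|\le1$, so that the residual of \eqref{alg} at time $n_j$ is at least $cn_j^{-\mu}$. On the Hilbert sum of countably many copies of $\mathbb R^3$, put $T((v_j)_j)=(2^{-j}T_j(2^jv_j))_j$ and $u=(2^{-j}u_j)_j$. Iteration \eqref{alg} acts on each component separately. Hence $n_j^\mu(\log n_j)\|x_{n_j}-Tx_{n_j}\|\ge c2^j$. Since $\mu<1$, the claim follows from Theorem \ref{thm:inertia}(i).
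\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item With $\bar\psi=0$ and $\gamma=1/2$, Theorem \ref{thm:chirp} gives weights $\psi_n=O(n^{-1/2})$ for which $\Raff_n=O(1/n)$ and $0<\limsup_nn^{3/4}R_n<\infty$.
\item With $\bar\psi=1/2$ and $\gamma=2/3$, it gives weights $\psi_n=\frac12+O(n^{-1/3})$ for which $\Raff_n=O(1/n)$ and $0<\limsup_nn^{5/6}R_n<\infty$. So the gap also occurs for weights to which the proof in \cite{tan} applies.
\end{enumerate}
\end{remark}

\section{Conclusions}

For anchoring weights $1/(n+1)$ and Mann weights bounded away from one, condition \eqref{class} guarantees the residual exponent $(1+\gamma)/2$ and no larger one. In the ranges of Theorem \ref{thm:chirp}(ii), this exponent cannot be improved even if the weights are known to give the optimal order $1/n$ on all affine mappings. A polynomial gap between the affine and nonlinear worst cases also occurs almost surely for independent, identically distributed, nonconstant weights. Our lower bounds hold along subsequences. We have not determined whether the exponent $9/10$ is optimal for random weights, or how large the gap can be for smaller $\gamma$.

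\begin{thebibliography}{99}

\bibitem{halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957--961.

\bibitem{wittmann} R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486--491.

\bibitem{sabach} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640--660.

\bibitem{lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405--418.

\bibitem{park} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

\bibitem{contreras} J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343--374.

\bibitem{bravo} M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

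\bibitem{kim} T.-H. Kim, H.-K. Xu, Strong convergence of modified Mann iterations, Nonlinear Anal. 61 (2005) 51--60.

\bibitem{suzuki} T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007) 99--106.

\bibitem{cheval} H. Cheval, U. Kohlenbach, L. Leu\c stean, On modified Halpern and Tikhonov--Mann iterations, J. Optim. Theory Appl. 197 (2023) 233--251.

\bibitem{tan} B. Tan, Z. Zhou, S. Li, Strong convergence of modified inertial Mann algorithms for nonexpansive mappings, arXiv:2001.07346 (2020).

\bibitem{lessard} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57--95.

\bibitem{fajans} J. Fajans, L. Friedland, Autoresonant (nonstationary) excitation of pendulums, Plutinos, plasmas, and other nonlinear oscillators, Amer. J. Phys. 69 (2001) 1096--1102.

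\bibitem{neumann} J. von Neumann, Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes, Math. Nachr. 4 (1951) 258--281.

\bibitem{graham} S.W. Graham, G. Kolesnik, Van der Corput's Method of Exponential Sums, Cambridge University Press, 1991.

\bibitem{burkholder} D.L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. 1 (1973) 19--42.

\bibitem{diakonikolas} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).

\bibitem{bauschke} H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

\end{thebibliography}

\end{document}
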